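\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\begin{document}

\title{On the Price of an Unknown Quadratic Growth Constant in Convex Optimization Problems with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study convex minimization with a functional constraint when both functionals are $M$-Lipschitz and the error (the larger of the objective gap and the constraint violation) grows quadratically, with a constant $\mu$, away from the solution set. Here $\mu\le M/R$, where $R$ bounds the initial distance to this set. If $\mu$ is known, restarts give the error $O(M^2/(\mu N))$ after $N$ oracle calls. We prove that this rate is lost if $\mu$ is unknown and one point has to be returned. In Euclidean spaces of unrestricted dimension, the best guarantee of the form $c_NM^2/\mu$ has $c_N$ of exact order $N^{-2/3}$. The lower bound covers randomized methods and uses a linear objective. If the solution is unique, as for strongly convex functionals, we recover the order $1/N$ without knowing $\mu$, together with a certified error bound.
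\end{abstract}

\section{Introduction}

Non-smooth convex problems with a functional constraint $g(x)\le0$ can be treated by penalty, primal-dual, level and switching subgradient methods. Switching methods \cite{polyak,NY} have the advantage that their estimates contain neither a Lagrange multiplier nor a Slater constant.

If the objective $f$ and the constraint $g$ are $\mu$-strongly convex, switching Mirror Descent can be accelerated by restarts. For $M$-Lipschitz functionals, $N$ oracle calls then give an error of order $M^2/(\mu N)$ \cite{bayandina}. Stonyakin and Titov \cite{ST} applied restarts to objectives with a Lipschitz gradient. Their argument uses strong convexity only through the inequality
\begin{equation}\label{growth}
F(x):=\max\{f(x)-f_*,\,g(x)\}\ \ge\ \frac{\mu}{2}\,\mathrm{dist}^2(x,X_*)\qquad\forall x\in X,
\end{equation}
where $f_*$ is the optimal value and $X_*$ is the solution set. Their restart schedule takes $\mu$ as an input.

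Two improvements suggest themselves. One is to assume only \eqref{growth}. This admits problems with many solutions, for example solvable linear programs on a polytope. The other is to remove $\mu$ from the input, since it is rarely available.

In this paper we show that either improvement preserves the rate $1/N$, but the two together do not. Suppose that $\mu\le M/R$, where $R$ bounds the initial distance to $X_*$, and that $X_*$ has diameter at most $\delta M/\mu$. A method knows $M$, $R$, $N$ and $\delta$, but not $\mu$, and returns one point. In Euclidean spaces of unrestricted dimension, the best guarantee proportional to $M^2/\mu$ is, for large $N$ and up to absolute constants,
\begin{equation}\label{main}
\frac{M^2}{\mu}\,\min\left\{\frac1N+\frac{\delta}{\sqrt N},\ \frac1{N^{2/3}}\right\}.
\end{equation}
Thus an unknown $\mu$ costs a constant factor when the solution is unique, and a factor of order $N^{1/3}$ in general.

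Without functional constraints there is no polynomial loss. Restart schemes adapt to unknown uniform convexity \cite{JN} and to unknown growth \cite{RG} at a logarithmic cost, and Wu and Grimmer \cite{WG} remove this overhead in sublinear regimes. Lower bounds for a known growth function are given in \cite{wang}. With functional constraints, the closest work is the parameter-free level set method of Lin, Soheili, Ma and Nadarajah \cite{LSMN}. It needs a strictly feasible point, and its estimate contains a related condition measure. The scheme of \cite{ACN} assumes that a suitable penalty for infeasibility is known. Our lower bound shows that, in general, an adaptive estimate of order $1/N$ cannot depend on $M$, $R$ and $\mu$ alone.

Several of our tools are borrowed. Comparing two parameter values, both in a lower bound and in a selection rule, comes from adaptive estimation \cite{lepski}. The price of adaptivity in stochastic optimization is studied in \cite{CH}; our oracle, in contrast, is exact. Hiding random directions behind staggered offsets is due to Nemirovski \cite{nem94}. Our inner algorithm is a switching variant of the level methods of \cite{LNN,BN}. What we add to it is an estimate of its stopping time under \eqref{growth}.

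Three sections follow. Section 2 fixes the problem classes and the oracle model. Section 3 contains the lower bound. In Section 4 we construct two restart schemes and derive \eqref{main}.

\section{Problem Statement and Basic Facts on Quadratic Growth}

Let $X$ be a closed convex subset of a finite-dimensional normed space $(E,\|\cdot\|)$, and let $f,g$ be convex functionals on $X$. At a point $x\in X$ the oracle returns $f(x)$, $g(x)$ and subgradients $\nabla f(x)$, $\nabla g(x)$ of dual norm at most $M$. The problem is
\begin{equation}\label{problem}
f(x)\rightarrow\min,\qquad g(x)\le0,\qquad x\in X.
\end{equation}
We assume $X_*\ne\emptyset$ and write $\rho(x)=\mathrm{dist}(x,X_*)$. The error $F$ from \eqref{growth} is non-negative and $M$-Lipschitz, and it vanishes exactly on $X_*$. A point with $F(x)\le\varepsilon$ is an \emph{$\varepsilon$-solution}. We are given $x_0\in X$ and $R>0$ with $\rho(x_0)\le R$, so $F(x_0)\le MR$.

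The following statement is Lemma 3 of \cite{ST}. It holds because $F$ inherits strong convexity from $f$ and $g$.

\begin{lemma}\label{lem:sc}
If $f$ and $g$ are $\mu$-strongly convex on $X$, then $X_*$ is a single point and \eqref{growth} holds.
\end{lemma}

Since $F\le M\rho$, condition \eqref{growth} implies
\begin{equation}\label{rhomax}
\rho(x)\le 2M/\mu\qquad\forall x\in X.
\end{equation}
For $0<\mu\le M/R$ we denote by $\mathcal P(\mu)$ the class of problems that satisfy \eqref{growth}. By \eqref{rhomax}, the restriction on $\mu$ loses at most a factor $2$ when $R=\rho(x_0)$.

A \emph{method with $N$ calls} knows $E$, $X$, $x_0$, $M$, $R$ and $N$. It queries the oracle at no more than $N$ points of $X$ and returns one point $\hat x\in X$. It may use randomization and arbitrary computations.

For the upper bounds we use a continuously differentiable $1$-strongly convex prox-function $d:E\to\mathbb R$ such that, as in \cite{JN},
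\begin{equation}\label{prox}
0\le d(x)\le\frac{\Omega}{2}\|x\|^2\qquad\forall x\in E.
\end{equation}
Then $\nabla d(0)=0$ and $\Omega\ge1$. In the Euclidean case we take $d(x)=\frac12\|x\|^2$ and $\Omega=1$.

\section{A Lower Bound for the Class of Problems Under Study}

We construct two problems that differ by one linear constraint. This constraint improves the growth constant and moves the solution set, but the oracle does not reveal it within $N$ calls.

\begin{theorem}\label{th:lower}
Let
\begin{equation}\label{range}
\frac{M}{6R\sqrt N}\le\mu_0\le\mu_1\le\frac{M}{36R},
\end{equation}
and let $X$ be the Euclidean ball of radius $R$ centred at $x_0=0$ in $\mathbb R^{1+n}$, where $n\ge2\cdot10^6N^6$. For every method with $N$ calls there are problems $P_0\in\mathcal P(\mu_0)$ and $P_1\in\mathcal P(\mu_1)$ such that at least one of the following events has probability at least $0.45$:
\begin{align}
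\text{on }P_1:&\qquad g(\hat x)\ge\frac{M^2}{144\,\mu_0N},\label{alt1}\\
\text{on }P_0:&\qquad f(\hat x)-f_*\ge\frac{M^2}{17\sqrt{\mu_0\mu_1N}}.\label{alt0}
\end{align}
Both problems have the same linear objective and are strictly feasible. Their solution sets have diameter at most $M/(6\mu_0\sqrt N)$.
\end{theorem}

\begin{proof}
Replacing each functional $\phi(x)$ by $MR\,\phi(x/R)$ multiplies the growth constant by $M/R$. So it suffices to treat $M=R=1$.

1) \emph{The construction.} Put
$$
\beta=\frac1{36\mu_0N},\quad T=\sqrt{\frac{\beta}{2\mu_1}},\quad\theta=\frac\beta T,\quad r=3\beta\sqrt N,\quad\zeta=\frac1{64N},\quad\eta=\frac{\zeta}{5N}.
$$
From \eqref{range} we get
$$
\zeta\le\beta,\qquad\theta^2=\frac{\mu_1}{18\mu_0N}\le1,\qquad T^2+r^2\le\frac1{48\mu_0^2N}<1.
$$
For a vector $z$ of any length let
$$
\varphi(z)=\max\{\langle p,z\rangle:\ p\ge0,\ \|p\|=1\}.
$$
This function is convex and $1$-Lipschitz. It equals $\max_iz_i$ if $z\le0$, and otherwise it equals the norm $\|z_+\|$ of the positive part.

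Write $x=(t,y)\in\mathbb R\times\mathbb R^n$. Given distinct indices $j_1,\dots,j_N\in\{1,\dots,n\}$, set
$$
z_i(y)=y_{j_i}-3i\eta\quad(1\le i\le N),\qquad h(y)=\varphi(z(y))+\zeta.
$$
Both problems have the objective $f(x)=-t$. Their constraints are
\begin{align*}
g_0(x)&=\max\left\{\tfrac12\bigl(h(y)+\theta t\bigr),\ t-T,\ \|y\|-r\right\},\\
g_1(x)&=\max\left\{g_0(x),\ \tfrac12\theta t\right\}.
\end{align*}
These functionals are convex and $1$-Lipschitz on the whole space. The oracle returns the subgradients of least norm.

Let $b\in\mathbb R^n$ have entries $-3\beta$ at $j_1,\dots,j_N$ and zeros elsewhere. Then $\|b\|=r$ and $h(b)\le-2\beta$. Therefore the solution sets are
$$
\{T\}\times\{h\le-\beta,\ \|y\|\le r\}\ \text{ for }P_0,\qquad
\{0\}\times\{h\le0,\ \|y\|\le r\}\ \text{ for }P_1.
$$
They lie in $X$ and have diameter at most $2r=1/(6\mu_0\sqrt N)$. The point $(-T,b/2)$ is strictly feasible for both problems.

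To verify \eqref{growth}, fix $x\in X$ and write $\Delta=F(x)$ and $\rho=\rho(x)\le2$. For $A,B\ge0$ we shall use the implication
\begin{equation}\label{elem}
\rho\le A\Delta+B\sqrt\Delta\quad\Longrightarrow\quad\rho^2\le(4A+B^2)\Delta.
\end{equation}
It follows from $\rho^2\le2A\Delta+\rho B\sqrt\Delta\le2A\Delta+\frac12\rho^2+\frac12B^2\Delta$.

2) \emph{Growth in $P_0$.} Here $\Delta=\max\{T-t,g_0(x)\}$, so
$$
|t-T|\le\Delta,\qquad\|y\|\le r+\Delta,\qquad h(y)\le2\Delta-\theta t\le3\Delta-\beta.
$$
Let $y'$ be the projection of $y$ onto the ball of radius $r$. Then $\|y-y'\|\le\Delta$ and $h(y')\le4\Delta-\beta$. Put
$$
y''=(1-w)y'+wb,\qquad w=\frac{4\Delta}{4\Delta+\beta}\le\sqrt{\Delta/\beta}.
$$
By convexity $h(y'')\le-\beta$, so $(T,y'')$ is a solution. Hence
$$
\rho\le2\Delta+2rw\le2\Delta+\sqrt{\Delta/\mu_0}.
$$
By \eqref{elem}, $\rho^2\le(8+1/\mu_0)\Delta\le2\Delta/\mu_0$. Thus $P_0\in\mathcal P(\mu_0)$.

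3) \emph{Growth in $P_1$.} Now $\Delta=\max\{-t,g_1(x)\}$, so
$$
-\Delta\le t\le\min\{T+\Delta,\ 2\Delta/\theta\},\qquad\|y\|\le r+\Delta,\qquad h(y)\le3\Delta.
$$
In particular, $|t|\le\Delta+\sqrt{2T\Delta/\theta}=\Delta+\sqrt{\Delta/\mu_1}$.

The convex set $C=\{y:z(y)\le0\}$ contains $0$, and $\mathrm{dist}(y,C)=\|z(y)_+\|\le3\Delta$. Project $y$ onto $C$, which does not increase its norm, and then onto the ball of radius $r$. We obtain $y'\in C$ with $\|y'\|\le r$ and $\|y-y'\|\le4\Delta$. Since $h\le\zeta$ on $C$,
$$
h(y')\le\min\{\zeta,7\Delta\}\le\sqrt{7\zeta\Delta}.
$$
Put $y''=(1-w)y'+wb$ with $w=\max\{h(y'),0\}/(2\beta)\le\frac12$. Then $h(y'')\le0$, so $(0,y'')$ is a solution. Also
$$
\|y''-y'\|\le2rw\le\sqrt{63N\zeta\Delta}\le\sqrt\Delta.
$$
With $s=\mu_1^{-1/2}\ge6$ we have shown that $\rho\le5\Delta+(1+s)\sqrt\Delta$. By \eqref{elem},
$$
\rho^2\le(21+2s+s^2)\Delta\le2s^2\Delta.
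$$
Thus $P_1\in\mathcal P(\mu_1)$.

4) \emph{The two runs coincide.} Choose $(j_1,\dots,j_N)$ uniformly among sequences of distinct indices, independently of the random seed of the method. We may assume that exactly $N$ queries are made. Let $g^{(k)}$ be defined as $g_0$, but with $\varphi$ applied only to $z_1,\dots,z_k$. Consider an auxiliary run in which the $k$-th query $(t^k,y^k)$ is answered for the pair $f,g^{(k)}$.

In this run $y^k$ depends only on the seed and on $j_1,\dots,j_{k-1}$. As $\|y^k\|\le1$, at most $\eta^{-2}$ of its entries exceed $\eta$ in absolute value. Conditionally on the same data, each $j_i$ with $i\ge k$ is uniform on $n-k+1$ indices. So the event
$$
\mathcal G:\qquad|y^k_{j_i}|\le\eta\quad\text{for all }1\le k\le i\le N
$$
fails with probability at most $N^2\eta^{-2}/(n-N)\le0.1$.

On $\mathcal G$ we have
$$
z_i(y^k)\le-(3k+2)\eta\quad(i>k),\qquad-(3k+1)\eta\le z_k(y^k)<0.
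$$
Near $y^k$, the entries with $i>k$ are thus negative and smaller than $z_k$, and they do not affect $\varphi$. Moreover, $h(y^k)\ge z_k(y^k)+\zeta\ge\zeta-4N\eta>0$, so the additional term in $g_1$ is inactive. Hence $g_1=g_0=g^{(k)}$ in a neighbourhood of the $k$-th query. By induction on $k$, on $\mathcal G$ the runs on $P_0$ and $P_1$ coincide with the auxiliary run and return the same point $(\hat t,\hat y)$.

5) \emph{The output.} One of the events $\mathcal G\cap\{\hat t\ge T/2\}$ and $\mathcal G\cap\{\hat t<T/2\}$ has probability at least $0.45$. By averaging, this remains true for some fixed sequence of indices. On the first event $g_1(\hat x)\ge\theta T/4=\beta/4$, which is \eqref{alt1}. On the second event the objective gap in $P_0$ exceeds $T/2=(288\mu_0\mu_1N)^{-1/2}$, which gives \eqref{alt0}.
\qed
\end{proof}

The obstruction remains even if the constants in a rate are allowed to depend on $\mu$ in an arbitrary way.

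\begin{corollary}\label{cor:rates}
Fix $M$, $R$ and $\mu_1\le M/(36R)$. For each $N$ take a method with $N$ calls. Let $e_N(\mu)$ be its worst expected error on $\mathcal P(\mu)$ over Euclidean spaces of all dimensions.

a) If $e_N(\mu_1)=O(1/N)$, then $\liminf_N\sqrt N\,e_N(\mu_0)>0$ for every sufficiently small $\mu_0>0$.

b) If $e_N(\mu_1)=o(N^{-1/2})$, then for large $N$ the worst expected error over all problems \eqref{problem} is at least $cN^{-1/4}$, with $c>0$ independent of $N$.
\end{corollary}

\begin{proof}
If \eqref{alt1} has probability at least $0.45$, then $e_N(\mu_1)\ge M^2/(320\mu_0N)$. In case a) this is impossible for a fixed small $\mu_0$ and large $N$. In case b) it is impossible for $\mu_0=M/(6R\sqrt N)$ and large $N$. In both cases the claim follows from \eqref{alt0}.
\qed
\end{proof}

For comparison, switching Mirror Descent without restarts has the error $O(MR/\sqrt N)$ on all Euclidean problems \eqref{problem}; see \cite{bayandina}.

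\begin{remark}\label{rem:stop}
The example also applies to a deterministic method that receives $\varepsilon$ instead of $N$ and must stop with an $\varepsilon$-solution on every class $\mathcal P(\mu)$. Let $D\le R$ and $\mu_1\le M/(36R)$. Take any integer $N$ with
$$
\left(\frac{M}{6\mu_1D}\right)^2\le N<\left(\frac{MD}{24\varepsilon}\right)^2,
$$
and put $\mu_0=M/(6D\sqrt N)$. The right-hand side of \eqref{alt1} then exceeds $\varepsilon$. Since $T/2\ge\beta/4$, no point is an $\varepsilon$-solution of both problems. By part 4), for suitable indices the two runs agree during the first $N$ calls. So the method makes more than $N$ calls on $P_1$, whose solution set has diameter at most $D$.
\end{remark}

\section{On Restarts with an Unknown Growth Constant}

We now show that Theorem \ref{th:lower} gives the right order. In this section the norm is arbitrary and $d$ satisfies \eqref{prox}. The inner algorithm keeps a record value $U$ and switches between $f$ and $g$. Its step minimizes the prox-function over $X$ intersected with two half-spaces, as in \cite{BN}. This is more expensive than a Mirror Descent step, but it uses one oracle call.

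\begin{algorithm}[ht]
\caption{Switching Level Method}
\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE centre $c\in X$, tolerance $\varepsilon>0$, cap $K\in\{0,1,\dots,\infty\}$
\STATE $x^0\leftarrow c$, \ $\bar x\leftarrow c$, \ $U\leftarrow+\infty$, \ $k\leftarrow0$
\WHILE{$k<K$}
  \IF{$g(x^k)\le\varepsilon$ and $f(x^k)<U$}
    \STATE $\bar x\leftarrow x^k$, \ $U\leftarrow f(x^k)$
  \ENDIF
  \STATE $H_k\leftarrow\max\{f(x^k)-U+\varepsilon,\ g(x^k)\}$
  \STATE $v_k\leftarrow\nabla g(x^k)$ if $H_k=g(x^k)$, and $v_k\leftarrow\nabla f(x^k)$ otherwise
  \STATE $Q_k\leftarrow\{x\in X:\ H_k+\langle v_k,x-x^k\rangle\le0,\ \langle\nabla d(x^k-c),x-x^k\rangle\ge0\}$
  \STATE if $Q_k=\emptyset$, then stop
  \STATE $x^{k+1}\leftarrow\arg\min_{x\in Q_k}d(x-c)$, \ $k\leftarrow k+1$
\ENDWHILE
\ENSURE $\bar x$
\end{algorithmic}
\end{algorithm}

Part b) of the next lemma is the reason why the diameter of $X_*$ matters. Once the iterates have passed the solution set, the growth condition makes the cuts deeper, and the iterates are quickly driven out of $X$.

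\begin{lemma}\label{lem:inner}
a) The output of Algorithm \ref{alg:inner} is an $\varepsilon$-solution if the algorithm stops with $Q_k=\emptyset$, or if it completes $K>\Omega M^2\rho^2(c)/\varepsilon^2$ iterations.

b) Suppose that \eqref{growth} holds, $F(c)\le2\varepsilon$ and $D=\mathrm{diam}\,X_*<\infty$. Then with $K=\infty$ the algorithm stops after at most
$$
2+\frac{37\,\Omega M^2}{\mu\varepsilon}+\frac{8\,\Omega M^2D^2}{\varepsilon^2}
$$
oracle calls.
\end{lemma}

\begin{proof}
1) We always have $H_k\ge\varepsilon$, because $g(x^k)\le\varepsilon$ implies $U\le f(x^k)$ in line 6. Put $d_k=d(x^k-c)$. The first inequality defining $Q_k$ gives $\|x^{k+1}-x^k\|\ge H_k/M$. The second one and strong convexity of $d$ then give
\begin{equation}\label{progress}
d_{k+1}\ge d_k+\frac{H_k^2}{2M^2},\qquad\text{and so}\qquad d_k\ge\frac{k\varepsilon^2}{2M^2}.
\end{equation}

2) We claim that
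\begin{equation}\label{contain}
U\ge f_*+\varepsilon\ \text{ in line 6 of iteration }k\quad\Longrightarrow\quad X_*\subset Q_k.
\end{equation}
As $U$ never increases, the hypothesis also holds at earlier iterations, and we can use induction. Let $x_*\in X_*$. By convexity, $H_k+\langle v_k,x_*-x^k\rangle$ is at most $g(x_*)$ or $f_*-U+\varepsilon$, according to the choice of $v_k$. Both numbers are non-positive. The second inequality in $Q_k$ is trivial for $k=0$. For $k>0$ it is the optimality condition for $x^k$ on the set $Q_{k-1}$, which contains $x_*$.

If $U<f_*+\varepsilon$, then $\bar x$ is an $\varepsilon$-solution. By \eqref{contain}, this is the case when $Q_k=\emptyset$. If instead $U\ge f_*+\varepsilon$ after $K\ge1$ iterations, then \eqref{progress}, \eqref{contain} and \eqref{prox} give
$$
\frac{K\varepsilon^2}{2M^2}\le d_K\le\frac\Omega2\rho^2(c).
$$
This proves a).

3) Under the assumptions of b), all solutions lie within the distance $r=D+2\sqrt{\varepsilon/\mu}$ of $c$. Put $k_0=\lceil4\Omega M^2r^2/\varepsilon^2\rceil$, and consider any $k\ge k_0$ for which $x^k$ is defined. By \eqref{progress}, $d_k\ge2\Omega r^2$, whereas $d(x_*-c)\le\Omega r^2/2$ for $x_*\in X_*$. So $X_*\not\subset Q_{k-1}$. By \eqref{contain} we have $U<f_*+\varepsilon$, and therefore $H_k\ge F(x^k)$.

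Next, $\|x^k-c\|\ge\sqrt{2d_k/\Omega}\ge2r$. Hence $\rho(x^k)\ge\frac12\|x^k-c\|$, and
$$
\rho^2(x^k)\ge\frac{d_k}{2\Omega},\qquad H_k\ge\frac{\mu d_k}{4\Omega}.
$$
Let $a=\mu^2/(32\Omega^2M^2)$. The first of these inequalities and \eqref{rhomax} give $ad_k\le\frac14$. If $x^{k+1}$ is defined, the second one and \eqref{progress} give $d_{k+1}\ge d_k+ad_k^2$. Thus
$$
\frac1{d_{k+1}}\le\frac1{d_k}-\frac{a}{1+ad_k}\le\frac1{d_k}-\frac{4a}5.
$$
Since $1/d_k$ stays positive and $1/d_{k_0}\le1/(2\Omega r^2)$, every such $k$ satisfies
$$
k-k_0<\frac{20\,\Omega M^2}{\mu^2r^2}\le\frac{5\,\Omega M^2}{\mu\varepsilon}.
$$
The number of calls is therefore at most $k_0+1+5\Omega M^2/(\mu\varepsilon)$. It remains to use $r^2\le2D^2+8\varepsilon/\mu$.
\qed
\end{proof}

\begin{algorithm}[ht]
\caption{Restarts of Algorithm \ref{alg:inner}}
\label{alg:restart}
\begin{algorithmic}[1]
\REQUIRE $x_0$, \ $\varepsilon_0=MR$, \ caps $K_1,K_2,\dots$
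\FOR{$p=1,2,\dots$}
  \STATE $\varepsilon_p\leftarrow2^{-p}\varepsilon_0$
  \STATE $x_p\leftarrow$ output of Algorithm \ref{alg:inner} with centre $x_{p-1}$, tolerance $\varepsilon_p$ and cap $K_p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first run Algorithm \ref{alg:restart} without caps.

\begin{theorem}\label{th:cert}
Let all $K_p=\infty$. Then every point $x_p$ produced by Algorithm \ref{alg:restart} satisfies $F(x_p)\le\varepsilon_p$, whether or not \eqref{growth} holds. Suppose that the problem belongs to $\mathcal P(\mu)$ and $D=\mathrm{diam}\,X_*<\infty$. Then the last point $x_p$ obtained within $N$ calls satisfies
\begin{equation}\label{certrate}
F(x_p)\le\varepsilon_p\le\frac{152\,\Omega M^2}{\mu N}+7MD\sqrt{\frac\Omega N}.
\end{equation}
\end{theorem}

\begin{proof}
The first assertion follows from $F(x_0)\le MR$ and Lemma \ref{lem:inner}a. So Lemma \ref{lem:inner}b applies at every stage. As $\mu\le M/R$, we have $2\le M^2/(\mu\varepsilon_i)$ for $i\ge1$. Summing two geometric series, we see that stages $1,\dots,p+1$ together need at most
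$$
\frac{76\,\Omega M^2}{\mu\varepsilon_{p+1}}+\frac{11\,\Omega M^2D^2}{\varepsilon_{p+1}^2}
=\frac{152\,\Omega M^2}{\mu\varepsilon_p}+\frac{44\,\Omega M^2D^2}{\varepsilon_p^2}
$$
calls. This number exceeds $N$ by the choice of $p$. Solving the resulting quadratic inequality for $\varepsilon_p$ gives \eqref{certrate}.
\qed
\end{proof}

\begin{remark}
In the strongly convex setting of \cite{ST} the set $X$ is bounded, so the objective is Lipschitz on $X$, and $D=0$ by Lemma \ref{lem:sc}. Let $M$ be the larger of the two Lipschitz constants. For $\mu\le M/R$ and under \eqref{prox}, Theorem \ref{th:cert} gives the rate $1/N$ and a valid stopping rule. It uses neither $\mu$, nor $\|\nabla f(x_*)\|_*$, nor the Lipschitz constant of $\nabla f$. By Remark \ref{rem:stop}, in high dimension a deterministic method that certifies its accuracy cannot avoid the term with $D$.
\end{remark}

For large solution sets we use finite caps. Given $\tau=\varepsilon_P$ with $P\ge1$ and a real budget $B>0$, denote by $\mathcal R(\tau,B)$ the point $x_P$ of Algorithm \ref{alg:restart} with the caps
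$$
K_p=\lfloor2^{p-P-1}B\rfloor,\qquad p=1,\dots,P.
$$
Computing it takes at most $B$ calls. The next lemma is the usual restart argument, as in \cite{bayandina,ST}.

\begin{lemma}\label{lem:known}
If the problem belongs to $\mathcal P(\mu)$ and $B\ge10\,\Omega M^2/(\mu\tau)$, then $\mathcal R(\tau,B)$ is a $\tau$-solution.
\end{lemma}

\begin{proof}
Suppose that $F(x_{p-1})\le2\varepsilon_p$, which is true for $p=1$. Then $\rho^2(x_{p-1})\le4\varepsilon_p/\mu$. Since $\Omega M^2/(\mu\varepsilon_p)\ge2$,
$$
K_p\ge\left\lfloor\frac{5\Omega M^2}{\mu\varepsilon_p}\right\rfloor>\frac{4\Omega M^2}{\mu\varepsilon_p}\ge\frac{\Omega M^2\rho^2(x_{p-1})}{\varepsilon_p^2}.
$$
Lemma \ref{lem:inner}a gives $F(x_p)\le\varepsilon_p$, and we conclude by induction.
\qed
\end{proof}

If $\mu$ is known, a suitable choice of $\tau$ thus gives the error $20\,\Omega M^2/(\mu N)$ on the whole class $\mathcal P(\mu)$. The procedure $\mathcal R$ itself does not use $\mu$. So nothing is lost if the user supplies both a budget and a tolerance that is adequate for it. The difficulty in Theorem \ref{th:lower} lies in choosing the tolerance.

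Algorithm \ref{alg:adapt} makes this choice. It accepts a smaller tolerance only if the objective does not rise too much. The permitted rise, relative to the current tolerance, increases from round to round, and so does the budget.

\begin{algorithm}[ht]
\caption{Restarts with Selection of the Tolerance}
\label{alg:adapt}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $M$, $R$, $\Omega$, $N$
\STATE $m\leftarrow\max\{0,\lfloor\log_{64}(N/(2\Omega))\rfloor\}$, \ $u_0\leftarrow x_0$, \ $\tau_0\leftarrow MR$
\FOR{$i=1,\dots,m$}
  \STATE $u'\leftarrow\mathcal R(\tau_{i-1}/16,\ 2^{5m+i}\Omega)$
  \IF{$g(u')\le\tau_{i-1}/16$ and $f(u')\le f(u_{i-1})+4^i\tau_{i-1}$}
    \STATE $u_i\leftarrow u'$, \ $\tau_i\leftarrow\tau_{i-1}/16$ \quad (``accepted round'')
  \ELSE
    \STATE $u_i\leftarrow u_{i-1}$, \ $\tau_i\leftarrow\tau_{i-1}$ \quad (``rejected round'')
  \ENDIF
\ENDFOR
\ENSURE $u_m$
\end{algorithmic}
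\end{algorithm}

\begin{theorem}\label{th:adapt}
Algorithm \ref{alg:adapt} makes at most $N$ oracle calls. For every $\mu\in(0,M/R]$ and every problem in $\mathcal P(\mu)$,
$$
F(u_m)\le440\,\frac{M^2}{\mu}\left(\frac{128\,\Omega}{N}\right)^{2/3}.
$$
\end{theorem}

\begin{proof}
For $m=0$ there are no calls. Otherwise their number is less than $2\Omega\cdot64^m\le N$. Put $S=M^2/\mu\ge\tau_0$. By construction, $g(u_i)\le\tau_i$ for all $i$. Call round $i$ \emph{reliable} if
$$
\tau_{i-1}\ge160\,S\,2^{-5m-i}.
$$
By Lemma \ref{lem:known}, in a reliable round $F(u')\le\tau_{i-1}/16$.

1) We show that
\begin{equation}\label{tau}
\tau_i\le40\,S\,16^{-i}.
\end{equation}
This holds for $i=0$, and an accepted round preserves it. If round $i$ is rejected and unreliable, then $\tau_i<160\,S\,2^{-6i}\le40\,S\,16^{-i}$.

Suppose that round $i$ is rejected and reliable. Then $\tau_i=\tau_{i-1}$, and it is the test on $f$ that has failed. So
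$$
f(u_{i-1})<f(u')-4^i\tau_i\le f_*-\tfrac12\,4^i\tau_i.
$$
In particular $F(u_{i-1})\le\tau_i$, and \eqref{growth} gives
$$
\tfrac12\,4^i\tau_i<f_*-f(u_{i-1})\le M\rho(u_{i-1})\le\sqrt{2S\tau_i}.
$$
Hence $\tau_i\le8\,S\,16^{-i}$, which completes the proof of \eqref{tau}.

2) Put $\Delta_i=\max\{f(u_i)-f_*-\tau_i,\,0\}$, so that $\Delta_0=0$. A rejected round leaves this quantity unchanged. After an accepted reliable round it is zero. After an accepted unreliable round,
$$
\Delta_i\le\Delta_{i-1}+(4^i+1)\tau_{i-1}\le\Delta_{i-1}+200\,S\,2^{i-5m}.
$$
Summation gives $\Delta_m\le400\,S\,16^{-m}$.

3) Together with \eqref{tau} this yields $F(u_m)\le\tau_m+\Delta_m\le440\,S\,16^{-m}$. Finally, $64^m>N/(128\,\Omega)$ by the choice of $m$.
\qed
\end{proof}

We can now state \eqref{main} precisely. For $\delta\in[0,\infty]$ let $\mathcal P(\mu,\delta)$ consist of the problems in $\mathcal P(\mu)$, in Euclidean spaces of all dimensions, with $\mathrm{diam}\,X_*\le\delta M/\mu$. Define
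$$
\mathcal E_N(\delta)=\inf\ \sup_{0<\mu\le M/R}\ \sup_{\mathcal P(\mu,\delta)}\ \frac{\mu}{M^2}\,\mathbb E\,F(\hat x),
$$
where the infimum is over all methods with $N$ calls. The method may depend on $\delta$, but not on $\mu$.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that for all $N\ge6^6$ and all $\delta\in[0,\infty]$
$$
c\,\psi\le\mathcal E_N(\delta)\le C\,\psi,\qquad\text{where}\quad\psi=\min\left\{\frac1N+\frac\delta{\sqrt N},\ \frac1{N^{2/3}}\right\}.
$$
\end{corollary}

\begin{proof}
1) The upper bound follows from Theorems \ref{th:cert} and \ref{th:adapt} with $\Omega=1$.

2) Let $\delta\ge N^{-1/2}$ and put $q=\min\{\delta\sqrt N,N^{1/3}\}$. Then $1\le q\le\sqrt N/6$ and $\psi\le2q/N$. Apply Theorem \ref{th:lower} with $\mu_1=M/(36R)$ and $\mu_0=\mu_1/q$. Both solution sets have diameter at most
$$
\frac{qM}{6\mu_1\sqrt N}\le\frac{\delta M}{\mu_1}\le\frac{\delta M}{\mu_0}.
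$$
The bound \eqref{alt1}, multiplied by $\mu_1/M^2$, equals $q/(144N)$. The bound \eqref{alt0}, multiplied by $\mu_0/M^2$, equals $1/(17\sqrt{qN})$, which is at least $q/(17N)$ because $q^3\le N$. Hence $\mathcal E_N(\delta)\ge q/(320N)$.

3) Let $\delta<N^{-1/2}$. Then $\psi\le2/N$, and the classical strongly convex example (see \cite{NY}) suffices. Take $M=R=1$. Define $\eta$ and $z_i$ as in the proof of Theorem \ref{th:lower}, with $N'=N+1$ in place of $N$. On the unit ball of $\mathbb R^n$, for $n$ large enough, put
$$
f(y)=\tfrac12\max_{i\le N'}z_i(y)+\tfrac14\|y\|^2,\qquad g\equiv0.
$$
This problem belongs to $\mathcal P(\frac12,0)$. The point with entries $-1/N'$ at the chosen indices and zeros elsewhere shows that $f_*\le-1/(4N')$. Regard the output as query number $N'$. The argument in part 4) of that proof shows that, with probability at least $0.9$,
$$
f(\hat y)\ge\tfrac12z_{N'}(\hat y)\ge-2N'\eta=-\frac1{160N'}.
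$$
On this event the error is at least $1/(5N')$, which proves the lower bound.
\qed
\end{proof}

\end{document}
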